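\documentclass[11pt, a4paper, notitlepage]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\cA}{\mathcal A}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}
\newcommand{\cN}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\bj}{\mathbf j}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{Efficient Estimation under Interaction Constraints:\\
Sharp Smoothness Thresholds in\\ Nonparametric Log-Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
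Consider a positive density on a cube whose logarithm is a sum of functions of prescribed maximal groups $a$ of coordinates, with known H\"older smoothness $s_a$. Undirected graphical models are of this form. We study Euclidean parameters that have an asymptotically linear estimator, uniformly on H\"older balls. The semiparametric information bound is uniformly attainable for all these parameters if and only if $s_a+s_{a'}>|a\cap a'|/2$ for all distinct groups $a,a'$. The sizes of the groups play no role.

For pairwise interactions on an arbitrary graph, with $d$-dimensional vertices and common smoothness $s$, we find the exact efficiency bound at every $s>0$, as the radius of the H\"older ball grows. It is the information bound of a larger model, which allows interactions within all connected sets of at most $1+\max\{1,\lfloor d/(2s)\rfloor\}$ vertices. The estimators rest on a modified logarithm that can be estimated at rate $\sqrt n$.
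\end{abstract}

\section{Introduction}\label{I}

We observe independent random vectors $X_1,\dots,X_n$ with distribution $P$ and density $p$ on $[0,1]^m$. Let $\cA$ be a nonempty family of nonempty subsets of $\{1,\dots,m\}$, none of which contains another. Its members are called {\em generators}. Each generator $a$ has a known smoothness index $s_a>0$. Our model is
\begin{equation}\label{model}
\cQ=\Big\{P\ :\ \log p(x)=\beta^Tz(x)+\sum_{a\in\cA}f_a(x_a),\quad f_a\in C^{s_a}\Big\}.
\end{equation}
Here $z$ is a known vector of infinitely differentiable functions, which may be absent, and $\beta$ is unknown. The space $C^s$ consists of the functions with $\lceil s\rceil-1$ derivatives, the highest of which are H\"older continuous with exponent $s-\lceil s\rceil+1$. Its norm is $\|\cdot\|_s$. We write $\cQ_L$ for the set of $P\in\cQ$ that have a representation with $|\beta|\le L$ and all $\|f_a\|_{s_a}\le L$. This set is compact for uniform convergence of densities.

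Let $\theta:\cQ\to\R^k$ be the parameter of interest. We call an estimator $\hat\theta_n$ {\em uniformly linear} with influence function $\ell(\cdot;P)$ if $E_P\ell(X_1;P)=0$, the map $P\mapsto\ell(\cdot;P)\in L_2$ is continuous on each $\cQ_L$, and
\begin{equation}\label{linear}
\sqrt n\Big(\hat\theta_n-\theta(P)-\frac1n\sum_{i=1}^n\ell(X_i;P)\Big)\to_P0\quad\text{uniformly on each }\cQ_L .
\end{equation}
Such an estimator is taken as given. Sample means are the simplest example. The question is how much it can be improved by using (\ref{model}).

For a family $\cW\supset\cA$ of sets of coordinates, let $H_0(\cW)$ be the space of all sums $\sum_{W\in\cW}g_W(x_W)$ of square integrable functions. Let $H(\cW)$ be the span of $H_0(\cW)$ and the components of $z$. By the ANOVA decomposition under Lebesgue measure both spaces are closed. With $\Pi_P$ denoting componentwise projection in $L_2(P)$, put
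\begin{equation}\label{projection}
\tilde\ell(\cdot;P,\cW)=\Pi_P\big(\ell(\cdot;P)\,|\,H(\cW)\big),\qquad
V(P,\cW)=\int\tilde\ell\,\tilde\ell^T dP .
\end{equation}
The tangent space of $\cQ$ consists of the centered elements of $H(\cA)$. Hence $V(P,\cA)$ is the classical information bound of \citet{BKRW93}.

We prove two results. First, the classical bound is attained by a uniformly linear estimator for every such $\theta$ if and only if
\begin{equation}\label{threshold}
s_a+s_{a'}>\tfrac12|a\cap a'|\quad\text{for all distinct }a,a'\in\cA .
\end{equation}
Second, suppose that the coordinates are divided into blocks of size $d$, that these blocks are the vertices of a graph without isolated vertices, that the generators are its edges, and that all $s_a$ equal $s$. We call this a {\em pairwise model}. Its exact efficiency bound is $V(P,\cW_q)$, where
\begin{equation}\label{q}
q=\max\{1,\lfloor d/(2s)\rfloor\}
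\end{equation}
and $\cW_q$ consists of the connected sets of $2,\dots,q+1$ vertices. So the constraints become useless in stages as $s$ decreases, although the rate remains $\sqrt n$.

Our starting point is \citet{KS16}. They treat finitely many smooth equality constraints on a Euclidean parameter, and obtain efficiency by subtracting a linear combination of the estimated constraints from the given estimator. Infinitely many linear constraints have been handled by letting their number grow; see \citet{BRW91} and \citet{PS02}. In (\ref{model}) the constraints read $\int u\log p=0$ for all $u$ that are orthogonal to $H(\cA)$ under Lebesgue measure. They are nonlinear in $p$, and the difficulty is to find estimators of them that have influence function $u/p$.

Classical bounds under graphical constraints have been derived by \citet{RS20}, \citet{KU20}, and \citet{NGL26}, among others. The usual proof that such a bound is attained asks for nuisance estimators that converge faster than $n^{-1/4}$. With the rates of \citet{Stone94} for (\ref{model}) this means $s_a>|a|/2$. For a pairwise model it gives $s>d$, whereas (\ref{threshold}) holds for $s>d/4$.

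\citet{RB90} and \citet{RR97} have shown that information bounds need not be attainable. Without continuity assumptions, conditional independence cannot be tested \citep{SP20} and need not improve Wasserstein rates \citep{BE25}. Smoothness thresholds for integral functionals go back to \citet{BR88} and \citet{BM95}. Closest to our work are \citet{RLTV08,RTLV09} and \citet{LMNR17}. For functionals of two nuisance functions of one $d$-dimensional covariate they obtain the threshold $s_1+s_2=d/2$, which corresponds to (\ref{threshold}) with two generators. From this literature we take the use of mixtures of local perturbations and of higher order $U$-statistics around a pilot estimator.

A graph with cycles, or a general family of generators, presents a further problem. The density need not be a product of marginal or conditional densities, and the projection (\ref{projection}) has no closed form. We are not aware of earlier sharp thresholds or exact bounds for such models. Our method deletes from the exponential series those products of frequency components that cannot be estimated, and then inverts the series. Sorting products by frequency is familiar from \citet{Bony81} and, for cubic functionals, from \citet{KP96}. The cancellation we prove for the inverse series is modeled on the vanishing of joint cumulants of independent groups of variables \citep{LS59}.

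Section \ref{LB} contains the lower bound. Section \ref{EL} constructs the estimators of the constraints. The main results are stated and proved in Section \ref{EE}. Examples follow in Section \ref{E} and conclusions in Section \ref{C}. Two lemmas are proved in the appendices. Throughout, $C$ denotes constants that do not depend on $n$, and integrals without a measure are Lebesgue integrals.

\section{Lower Bound and Projection}\label{LB}

Consider a tree $T$ with at least two edges whose vertices are disjoint nonempty sets of coordinates. Suppose that the two ends of each edge $e$ lie in a common generator $a(e)$, and that all interior vertices have the same cardinality $d$. We call $T$ {\em rough} if
\[
s(T)=\sum_{e\in T}s_{a(e)}\le d/2,
\]
and {\em strictly rough} if the inequality is strict. The lower bound needs the following condition on $\cW$.

\medskip\noindent
{\bf (L)} Every $W\in\cW\setminus\cA$ is the union of the vertices of a rough tree.

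\medskip\noindent
By a loss function we mean a bounded, uniformly continuous, symmetric function $w\ge0$ on $\R^k$ with convex sublevel sets. Put
\[
\cQ_{L,n}(P_0)=\{P\in\cQ_L:\|p-p_0\|_\infty\le1/\log n\}.
\]
Let $\mathbb B$ be the Banach space of all $(\beta,(f_a)_{a\in\cA})$. We map it onto $\cQ$ by normalizing the density.

\begin{thm}\label{lower}
Assume (L), and let $\theta$ have a uniformly linear estimator. Let $T_n$ be any sequence of estimators and let $w$ be a loss function.
\begin{enumerate}
\item[(i)] For every $P_0\in\cQ$,
\begin{equation}\label{LAM}
\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{P\in\cQ_{L,n}(P_0)}E_Pw\big(\sqrt n(T_n-\theta(P))\big)\ge\int w\,d\cN\big(0,V(P_0,\cW)\big).
\end{equation}
\item[(ii)] Suppose that $\sqrt n(T_n-\theta(P_n))$ has one and the same limit law under all sequences $P_n$ that converge to $P_0$ within some $\cQ_L$. Then this law is the convolution of $\cN(0,V(P_0,\cW))$ and another law.
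\item[(iii)] If the trees in (L) are strictly rough, then
\[
\limsup_{n\to\infty}E_Pw\big(\sqrt n(T_n-\theta(P))\big)\ge\int w\,d\cN\big(0,V(P,\cW)\big)
\]
holds outside a set of first category in $\mathbb B$.
\end{enumerate}
\end{thm}

The proof uses mixtures of distributions in $\cQ$ that behave like paths with scores outside the tangent space. Fix $P_0$. An {\em ordinary direction} is a component of $z$ or a polynomial in some $x_a$. A {\em hidden direction} is a product $\prod_{e\in T}g_e$, where $T$ is one of the trees in (L) and $g_e$ is a polynomial in the coordinates at the two ends of $e$. Together the directions span a dense subspace of $H(\cW)$.

Fix a vector $g=(g_1,\dots,g_r)^T$ of directions and a sequence $\lambda=\lambda_n\to\infty$ with $\lambda\le\log n$. Let $t\in\R^r$. For a hidden direction $g_j=\prod_{e\in T}g_e$ put
\[
h=(\lambda n)^{-1/d},\qquad \alpha_e=(\lambda/\sqrt n)^{s_{a(e)}/s(T)} .
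\]
For each interior vertex $v$ choose a smooth function $b_v\ge0$ with support in $[-1,1]^d$ and $\sum_{c\in\mathbb Z^d}b_v(\cdot-c)^{\deg v}=1$. For each $c\in\mathbb Z^d$ draw a {\em key} $(\omega_{v,c,e})_{e\ni v}$ uniformly from the group of vectors of unit complex numbers with product one. All keys, also those of different directions, are independent. Define
\begin{equation}\label{delta}
\delta_{j,e}(x)=2\alpha_eg_e(x)\,\mathrm{Re}\Big(\exp(i\vartheta_e)\prod_{v\in e,\ v\text{ interior}}\ \sum_c b_v(x_v/h-c)\,\omega_{v,c,e}\Big),
\end{equation}
where the phases satisfy $\sum_e\vartheta_e=\arccos(t_j/(2\lambda))$. Finally put
\begin{equation}\label{rho}
\rho_t=\prod_{j\text{ ordinary}}\exp(t_jg_j/\sqrt n)\prod_{j\text{ hidden}}\ \prod_e(1+\delta_{j,e}),
\end{equation}
and let $P_{\rho_t}$ have density proportional to $\rho_tp_0$.

The derivatives of order $l$ of $\log(1+\delta_{j,e})$ are $O(\alpha_eh^{-l})$. With $s=s_{a(e)}$ this gives
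\begin{equation}\label{holder}
\|\log(1+\delta_{j,e})\|_s\le C\alpha_eh^{-s}\le C\lambda^2\,n^{s/d-s/(2s(T))}.
\end{equation}
Hence $P_{\rho_t}\in\cQ_{C\lambda^2,n}(P_0)$ for large $n$. If the trees are strictly rough, then the perturbation tends to zero in $\mathbb B$.

The normalizing constant of $P_{\rho_t}$ depends on all keys. We avoid it by rejection sampling. Fix $0<\varepsilon<1/2$ and put $n'=\lceil n(1+\varepsilon)/\varepsilon\rceil$. Given the keys, let $Y_i=(X_i,A_i)$, $i\le n'$, be independent, where $X_i\sim P_0$ and $A_i$ is Bernoulli with success probability $\varepsilon\rho_t(X_i)$. Let $M_t$ be the unconditional law of $(Y_1,\dots,Y_{n'})$.

\begin{lem}\label{mixtures}
Put $G=\frac{1+\varepsilon}{1-\varepsilon}\int gg^TdP_0$. For every $t\in\R^r$ and $f\in L_2$,
\begin{equation}\label{shift}
\sqrt n\int f(\rho_t-1)\,dP_0\to t^T\!\int gf\,dP_0\quad\text{in probability.}
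\end{equation}
Moreover, there are statistics $Z_n$ with limit law $\cN(0,G)$ under $M_0$ such that
\begin{equation}\label{LAN}
\log\frac{dM_t}{dM_0}=t^TZ_n-\tfrac12t^TGt+o_{M_0}(1).
\end{equation}
\end{lem}

The proof is in Appendix \ref{A}.

\begin{proof}[Proof of Theorem \ref{lower}]
By a diagonal argument, (i) follows if we prove the bound over $\cQ_{L_n,n}(P_0)$ for every $L_n\to\infty$. We may slow down $L_n$ at will. Write $\ell_0=\ell(\cdot;P_0)$ and $T_n'=T_n-\hat\theta_n+n^{-1}\sum_i\ell_0(X_i)$. If $L_n$ grows slowly enough, then (\ref{linear}) and the continuity of $\ell$ give
\begin{equation}\label{reduction}
\sqrt n\big(T_n-\theta(P)\big)=\sqrt n\Big(T_n'-\int\ell_0\,dP\Big)+o_P(1)
\end{equation}
uniformly on $\cQ_{L_n,n}(P_0)$. Take $\lambda_n^2=o(L_n)$ and linearly independent directions.

Under $M_t$, at least $n$ of the $A_i$ equal one with probability tending to one. Given this event and the keys, the first $n$ points $X_i$ with $A_i=1$ are a sample from $P_{\rho_t}$. We compute $T_n'$ from them. By (\ref{shift}), $\sqrt n\int\ell_0\,dP_{\rho_t}$ tends in probability to $Bt$, with $B=\int\ell_0g^TdP_0$. Thus the maximal risk of $T_n$ is at least $E_{M_t}w(\sqrt nT_n'-Bt)-o(1)$ for every $t$.

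Under (\ref{LAN}) the minimax theorem says that the supremum over finite sets of values $t$ of the limit inferior of the largest of these risks is at least $\int w\,d\cN(0,BG^{-1}B^T)$. The convolution theorem says that a limit law of $\sqrt nT_n'-Bt$ under $M_t$ that is the same for all $t$ has this normal law as a factor. See Theorems 3.11.5 and 3.11.2 of \citet{VW96}. In the situation of (ii) the latter theorem applies if $L_n$ grows slowly enough.

Up to the factor $(1-\varepsilon)/(1+\varepsilon)$, the matrix $BG^{-1}B^T$ is the second moment matrix of the projection of $\ell_0$ on the span of $g$. It tends to $V(P_0,\cW)$ as $\varepsilon\downarrow0$ and the directions exhaust $H(\cW)$. This proves (i). It also proves (ii), because the complementary convolution factors are tight.

For (iii), let $R_n(P)$ be the risk of $T_n$. Uniform consistency of $\hat\theta_n$ implies that $\theta$ is continuous on each $\cQ_L$. Hence $R_n$ is continuous on $\mathbb B$, and the sets $F_{N,c}=\{\sup_{n\ge N}R_n\le c\}$ are closed. A point where (iii) fails lies in some $F_{N,c}$ with a rational $c$ below the bound at that point. By (\ref{holder}), the proof of (i) applies to every neighborhood of the point in $\mathbb B$. So the point lies on the boundary of $F_{N,c}$. These countably many boundaries are nowhere dense.
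\end{proof}

\section{An Estimable Logarithm}\label{EL}

The {\em overlap} of vectors $y^1,\dots,y^l\in[0,\infty)^m$ is
\[
\ov(y^1,\dots,y^l)=\sum_{v=1}^m\Big(\sum_{i=1}^ly^i_v-\max_{i}y^i_v\Big).
\]
It is nondecreasing in every entry. If a family is split into groups, then
\begin{equation}\label{chain}
\ov(\text{family})=\sum_{\text{groups}}\ov(\text{group})+\ov(\text{maxima of the groups}),
\end{equation}
where maxima are taken coordinatewise. A family is {\em $J$-sparse} if each subfamily of $l\ge2$ members has overlap at most $(l-1)J$.

A {\em list} is a sequence of $r\ge2$ pairs $(a_i,y_i)$ of generators and weights $y_i\ge0$. Generators may be repeated. The {\em support} of the list is $\bigcup_ia_i$ and its {\em cost} is $\sum_is_{a_i}y_i$. For $D\subset\{1,\dots,r\}$ put $y(D)=\max_{i\in D}y_i\mathbf 1_{a_i}$, where $\mathbf 1_a$ is the indicator vector of $a$. The list is {\em reducible} if $\{1,\dots,r\}$ has a partition into at least two classes $D$ whose vectors $y(D)$ form a $1$-sparse family. The upper bound needs the following condition on $\cW$.

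\medskip\noindent
{\bf (U)} There is a $\sigma>1/2$ such that every irreducible list whose support lies in no member of $\cW$ has cost at least $\sigma$.

\begin{lem}\label{cost}
Under (\ref{threshold}), condition (U) holds for $\cW=\cA$. In every pairwise model it holds for $\cW=\cW_q$.
\end{lem}

This is proved in Appendix \ref{B}. Let $\cU$ be the linear span of the products $\prod_{v=1}^mu_v(x_v)$ in which each $u_v$ is smooth with compact support in $(0,1)$ and the set $\{v:\int u_v=0\}$ lies in no member of $\cW$. By the ANOVA decomposition, $\cU$ is a dense subspace of the orthocomplement of $H_0(\cW)$ under Lebesgue measure.

\begin{thm}\label{constraints}
Assume (U). For every $u\in\cU$ the parameter $\int u\log p$ has a uniformly linear estimator $S_n(u)$ with influence function $u/p$.
\end{thm}

We first construct a substitute for the logarithm. We may assume $\sigma\le1$. Choose $\gamma>0$ with $(1-2\gamma)\sigma>1/2$ and put
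\[
J=\lfloor(1-2\gamma)\log_2n\rfloor,\qquad K=n^{\gamma/m},\qquad N=n^{1-\gamma}\ge K^m2^J .
\]
In this section $\lesssim$ means inequality up to a factor $C(\log n)^C$.

Identify the cube with the torus $\T^m$. Let $\chi:\R\to[0,1]$ be even and smooth, equal to one on $[-\frac12,\frac12]$ and to zero outside $[-1,1]$. On $\T$, let $\Phi_j$ multiply the Fourier coefficient at $\xi$ by $\chi(\xi/(K2^j))$. Put
\[
\Delta_0=\Phi_0,\qquad \Delta_j=\Phi_j-\Phi_{j-1}\quad(1\le j\le J),\qquad \Delta_{J+1}=\mathrm{Id}-\Phi_J .
\]
These operators add up to the identity. They are convolutions with signed measures of bounded total variation. The mass of these measures outside a fixed neighborhood of zero decays faster than every power of $n$. The Fourier transform of $\chi$ has vanishing moments of all positive orders, so Taylor's formula gives $\|\Delta_jf\|_\infty\le C2^{-js}\|f\|_s$ for periodic $f$. For $\bj\in\{0,\dots,J+1\}^m$ let $\Delta_\bj$ apply $\Delta_{j_v}$ in each coordinate $v$.

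Define the truncated products
\begin{equation}\label{Br}
B_r(f_1,\dots,f_r)=\sum_{(\bj^1,\dots,\bj^r)\ J\text{-sparse}}\ \prod_{i=1}^r\Delta_{\bj^i}f_i .
\end{equation}
They are symmetric and multilinear, and $B_1$ is the identity. The series $\sum_{r\ge1}B_r(f,\dots,f)/r!$ replaces $e^f-1$. The coefficients $\Lambda_r$ of its formal inverse are defined by $\Lambda_1=\mathrm{Id}$ and
\begin{equation}\label{Lambda}
\sum_\pi B_{|\pi|}\big(\Lambda_{|D|}(f_D):D\in\pi\big)=0,\qquad r\ge2 .
\end{equation}
Here $\pi$ runs through the partitions of $\{1,\dots,r\}$ and $f_D=(f_i)_{i\in D}$. The partition with one class contributes $\Lambda_r$, so (\ref{Lambda}) is a recursion. For a fixed order $R$, our substitute for $\log(1+f)$ is
\[
\Lambda(f)=\sum_{r=1}^R\Lambda_r(f,\dots,f)/r! .
\]
The next lemma will control the variance, and the one after it the bias.

\begin{lem}\label{tame}
Let $r\le R$. Then $\|\Lambda_r(f_1,\dots,f_r)\|_\infty\lesssim\prod_i\|f_i\|_\infty$. If $1\le l\le r$ and bounded functions $f_{l+1},\dots,f_r$ are fixed, then $f_1\otimes\dots\otimes f_l\mapsto\Lambda_r(f_1,\dots,f_r)$ extends to an operator from $L_2(\T^{ml})$ to $L_2(\T^m)$ with norm
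\[
\lesssim N^{(l-1)/2}\prod_{i>l}\|f_i\|_\infty .
\]
\end{lem}

\begin{proof}
We first prove both statements for $B_r$. The sum (\ref{Br}) has $\lesssim1$ terms, so the bound in supremum norm is clear. Consider one term and take out its bounded factors with $i>l$. What remains applies $\Delta_{\bj^1}\otimes\dots\otimes\Delta_{\bj^l}$ to a function on $\T^{ml}$ and restricts the result to the diagonal.

A Fourier coefficient of the output at $\xi$ is a sum of coefficients of the input, with bounded multipliers, over $\xi^1+\dots+\xi^l=\xi$. In each coordinate $v$ select an $i$ for which $j^i_v$ is largest. By sparsity all other $j^i_v$ are at most $J$. Each of the corresponding $\xi^i_v$ takes at most $3K2^{j^i_v}$ values, and they determine the selected one. So the sum has at most
\[
(3K)^{m(l-1)}\,2^{\ov(\bj^1,\dots,\bj^l)}\le CN^{l-1}
\]
terms. The Cauchy--Schwarz inequality and Parseval's identity give the operator bound.

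Both properties are preserved when multilinear maps are substituted into one another. Indeed, suppose that the $l$ free arguments are distributed over $l_0$ inner maps, which receive $l_1,\dots,l_{l_0}\ge1$ of them. The other inner maps return bounded functions. The norm of a tensor product of Hilbert space operators is the product of their norms, and $(l_0-1)+\sum_{i=1}^{l_0}(l_i-1)=l-1$. Induction in (\ref{Lambda}) completes the proof.
\end{proof}

The coefficients of the composition $g\mapsto\Lambda(e^g-1)$, up to order $R$, are
\[
\Gamma_r(g_1,\dots,g_r)=\sum_\pi\Lambda_{|\pi|}\Big(\prod_{i\in D}g_i:D\in\pi\Big).
\]
They satisfy
\begin{equation}\label{moment}
\sum_\pi B_{|\pi|}\big(\Gamma_{|D|}(g_D):D\in\pi\big)=g_1\cdots g_r .
\end{equation}
To see this, expand the left side as a sum over pairs of nested partitions and fix the finer one. By (\ref{Lambda}) the sum over the coarser one vanishes, unless the finer partition has only one class.

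We say that a bounded function has {\em level} $\bj$ if, for every $v$ with $j_v\le J$, it is a trigonometric polynomial in $x_v$ of degree at most $K2^{j_v}$. Put $c=2+\log_2R$ and $J'=J-mc$.

\begin{lem}\label{linked}
Let $g_1,\dots,g_r$, $r\le R$, have levels $\bj^1,\dots,\bj^r$. Suppose that $\{1,\dots,r\}$ has a partition into at least two classes $E$ whose vectors $\max_{i\in E}\bj^i$ form a $J'$-sparse family. Then $\Gamma_r(g_1,\dots,g_r)=0$.
\end{lem}

\begin{proof}
Let $\bj(E)$ be $\max_{i\in E}\bj^i$ with $c$ added to each coordinate. The vectors $\bj(E)$ form a $J$-sparse family. Degrees add under multiplication and are not increased by the $\Delta_\bj$. Also, $\Delta_j$ annihilates polynomials of degree at most $K2^{j-2}$ if $j\ge1$. Hence for $D\subset E$ we have $\Delta_\bj\Gamma_{|D|}(g_D)=0$ unless $\bj\le\bj(E)$.

Let $\pi$ be a family of disjoint sets $D$, each contained in some class $E$. Attach to each $D\subset E$ a vector $\bj^D\le\bj(E)$. By (\ref{chain}) and monotonicity, the family of all $\bj^D$ is $J$-sparse if and only if it is $J$-sparse within each $E$. Therefore
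\begin{equation}\label{factor}
B\big(\Gamma(g_D):D\in\pi\big)=\prod_EB\big(\Gamma(g_D):D\in\pi,\ D\subset E\big),
\end{equation}
where orders are suppressed and a factor without arguments equals one.

We show by induction on $|F|$ that $\Gamma(g_F)=0$ whenever $F$ meets at least two classes. Apply (\ref{moment}) to $g_F$. By the induction hypothesis, only the partition $\{F\}$ and the partitions that refine $\{F\cap E\}_E$ contribute. By (\ref{factor}), and by (\ref{moment}) for each $F\cap E$, the latter partitions already add up to $\prod_{i\in F}g_i$. So $\Gamma(g_F)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{constraints}]
All statements below hold uniformly on a fixed $\cQ_L$.

{\em The estimator.} From the first $n_0=\lceil\sqrt n\rceil$ observations form a histogram with about $\sqrt{n_0}$ equal cubes. With probability tending to one its error in supremum norm is $O(n^{-2\eta})$, for an $\eta>0$ that depends only on $m$ and the $s_a$. From a countable dense subset of $\cQ_{\log n}$ choose a density $\bar p$ that minimizes the supremum distance to the histogram up to $1/n$. Put $\rho=p/\bar p$. Then $\|\log\rho\|_\infty\le n^{-\eta}$ with probability tending to one. We condition on a pilot sample for which this holds, and we take $R=\lceil1/\eta\rceil$.

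By Lemma \ref{tame} there are symmetric kernels $F_r\in L_2(\T^{mr})$, which depend on neither $P$ nor the data, such that
\[
\int u\,\Lambda_r(f_1,\dots,f_r)=\int F_r\cdot(f_1\otimes\dots\otimes f_r).
\]
Note that $F_1=u$. Let $\nu_i$ be the point mass $1/\bar p(X_i)$ at $X_i$ minus Lebesgue measure. Its expectation has density $\rho-1$. Define
\begin{equation}\label{Sn}
S_n(u)=\int u\log\bar p+\sum_{r=1}^R\frac1{r!}\operatorname*{ave}_{i_1,\dots,i_r}\int F_r\,d\nu_{i_1}\cdots d\nu_{i_r},
\end{equation}
where the average is over distinct indices larger than $n_0$.

{\em The stochastic term.} The sum in (\ref{Sn}) has expectation $\int u\Lambda(\rho-1)$. Let $F_{r,l}$ be $F_r$ integrated against $\rho-1$ in $r-l$ arguments. Lemma \ref{tame} gives
\[
\|F_{r,l}\|_2^2\lesssim N^{l-1}n^{-2\eta(r-l)}.
\]
The densities $p$ and $\bar p$ are bounded and bounded away from zero. So the Hoeffding component of order $l$ of the $r$th $U$-statistic has variance at most $Cn^{-l}\|F_{r,l}\|_2^2$. This is $o(1/n)$ unless $r=l=1$. The remaining component is the centered average of $(u/\bar p)(X_i)$. In it we may replace $\bar p$ by $p$ and restore the first $n_0$ observations, at the cost of $o_P(n^{-1/2})$. Since $\int u=0$, we obtain
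\[
S_n(u)=\int u\log\bar p+\int u\Lambda(\rho-1)+\frac1n\sum_{i=1}^n\frac{u(X_i)}{p(X_i)}+o_P(n^{-1/2}).
\]
It remains to prove
\begin{equation}\label{bias}
\int u\Lambda(\rho-1)=\int u\log\rho+o(n^{-1/2}).
\end{equation}

{\em Periodization.} Let $u$ be supported in $[2\tau,1-2\tau]^m$. Take a smooth map $\varphi:\T\to[0,1]$ that is the identity on $[\tau,1-\tau]$, and put $g(x)=\log\rho(\varphi(x_1),\dots,\varphi(x_m))$. Then $e^g=\rho$ on $[\tau,1-\tau]^m$. Each term of $\Lambda$ is built from a bounded number of multiplications and operators $\Delta_\bj$. By the decay of their kernels, $\Lambda(\rho-1)-\Lambda(e^g-1)=O(1/n)$ on the support of $u$. Furthermore, Lemma \ref{tame} gives
\[
\Big\|\Lambda(e^g-1)-g-\sum_{r=2}^R\Gamma_r(g,\dots,g)/r!\Big\|_\infty\lesssim\|g\|_\infty^{R+1}\le1/n .
\]
So it suffices to show that $\int u\,\Gamma_r(g,\dots,g)=o(n^{-1/2})$ for $2\le r\le R$.

{\em The bias.} Both $p$ and $\bar p$ belong to the model. Hence $g=\sum_ag_a(x_a)$ with periodic $g_a$ and $\|g_a\|_{s_a}\lesssim1$. Here we count the term in $z$ as an extra generator $a_0=\{1,\dots,m\}$ with $s_{a_0}=m$. Put
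\[
g_{a,j}=\sum_{\bj:\ \max_vj_v=j}\Delta_\bj g_a,\qquad 0\le j\le J+1 .
\]
This function depends on $x_a$ only, has level $j\mathbf 1_a$, and satisfies $\|g_{a,j}\|_\infty\lesssim2^{-js_a}$. By multilinearity we have to bound $\lesssim1$ terms of the form
\[
\int u\,\Gamma_r(g_{a_1,j_1},\dots,g_{a_r,j_r}).
\]
Consider the list with pairs $(a_i,y_i)$, where $y_i=j_i/J'$.

If the list is reducible, the term vanishes by Lemma \ref{linked}. If its support lies in some $W\in\cW$, then $\Gamma_r(\cdots)$ depends on $x_W$ only, and the term vanishes because $u\in\cU$. In all other cases the cost is at least $\sigma$. This is (U) if $a_0$ does not occur. If $a_i=a_0$, then irreducibility, applied to the partition into $\{i\}$ and the rest, gives $my_i>1$, so the cost exceeds one. The term is therefore
\[
\lesssim\prod_i2^{-j_is_{a_i}}\le2^{-J'\sigma}\le Cn^{-(1-2\gamma)\sigma}.
\]
By the choice of $\gamma$ this proves (\ref{bias}).
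\end{proof}

\section{Efficient Estimator under Interaction Constraints}\label{EE}

A uniformly linear estimator is uniformly asymptotically normal on $\cQ_L$, because its influence functions form a compact subset of $L_2$. If its influence function is $\tilde\ell(\cdot;P,\cW)$, then it attains equality in (\ref{LAM}) and has limit law $\cN(0,V(P_0,\cW))$ in Theorem \ref{lower}(ii). We can now state the main results.

\begin{thm}\label{main1}
Consider the model (\ref{model}) with arbitrary generators.
\begin{enumerate}
\item[(a)] Suppose that (\ref{threshold}) holds. Then every parameter that has a uniformly linear estimator has one with the classical efficient influence function $\tilde\ell(\cdot;P,\cA)$.
\item[(b)] Suppose that $s_a+s_{a'}\le|a\cap a'|/2$ for two distinct generators. Then there is a polynomial $\psi$ such that, for $\theta(P)=\int\psi\,dP$, statements (i) and (ii) of Theorem \ref{lower} hold with bound $\var_P\psi$, while $V(P,\cA)<\var_P\psi$ for all $P\in\cQ$. If $s_a+s_{a'}<|a\cap a'|/2$, then no estimator of this parameter has limit law $\cN(0,V(P,\cA))$ at every fixed $P\in\cQ$.
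\end{enumerate}
\end{thm}

\begin{thm}\label{main2}
Consider a pairwise model on any graph, with $d$-dimensional vertices and common smoothness $s>0$. Let $q$ be as in (\ref{q}), and let $\theta$ have a uniformly linear estimator. Then $\theta$ has a uniformly linear estimator $\tilde\theta_n$ with influence function $\tilde\ell(\cdot;P,\cW_q)$. Statements (i) and (ii) of Theorem \ref{lower} hold with $\cW=\cW_q$, so $V(P,\cW_q)$ is the exact efficiency bound. Statement (iii) holds as well if $d/(2s)\notin\{2,3,\dots\}$.
\end{thm}

\begin{proof}[Proof of Theorems \ref{main1} and \ref{main2}]
We first construct $\tilde\theta_n$ for any $\cW$ that satisfies (U). The $u\in\cU$ with $\int uz=0$ are dense in the orthocomplement of $H(\cW)$ under Lebesgue measure. Take a dense sequence $u_1,u_2,\dots$ among them. Then $\int u_j\log p=0$ on $\cQ$. For every $P$ the functions $u_j/p$ are dense in the orthocomplement of $H(\cW)$ in $L_2(P)$.

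Fix $r$ and write $\mathbf u=(u_1,\dots,u_r)^T$ and $\mathbf S_n=(S_n(u_1),\dots,S_n(u_r))^T$. By Theorem \ref{constraints}, $(\hat\theta_n,\mathbf S_n)$ is uniformly linear for $(\theta,0)$ with influence function $(\ell,\mathbf u/p)$. Let $\Omega$ be the covariance matrix of this function, with blocks $\Omega_{11},\Omega_{12},\Omega_{22}$.

We estimate $\Omega$ by the characteristic function method of \citet{KS15}. Compute $(\hat\theta,\mathbf S)$ on disjoint subsamples of size $\lfloor\sqrt n\rfloor$, take differences within disjoint pairs of subsamples, and multiply by $(\lfloor\sqrt n\rfloor/2)^{1/2}$. This gives a growing number of i.i.d.\ vectors $D_i$ whose law tends to $\cN(0,\Omega)$ uniformly on $\cQ_L$. Hence $-2\log\operatorname{ave}_i\cos(c^TD_i)$ is uniformly consistent for $c^T\Omega c$. Polarization and projection on the positive semidefinite matrices give a uniformly consistent $\hat\Omega$.

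Now consider the following ridge version of the estimator of \citet{KS16}:
\begin{equation}\label{estimator}
\theta^*_{n,r}=\hat\theta_n-\hat\Omega_{12}\big(\hat\Omega_{22}+r^{-1}\mathrm{Id}\big)^{-1}\mathbf S_n .
\end{equation}
It is uniformly linear with influence function
\[
\ell_r=\ell-\Omega_{12}(\Omega_{22}+r^{-1}\mathrm{Id})^{-1}\mathbf u/p .
\]
Consider one component of $\theta$. Its coefficient vector attains
\[
v_r(P)=\min_{c\in\R^r}\big\{\|\ell-c^T\mathbf u/p\|_{L_2(P)}^2+|c|^2/r\big\}.
\]
The functions $v_r$ are continuous on $\cQ_L$ and decrease to $\|\tilde\ell\|^2_{L_2(P)}$. The projection on the fixed space $H(\cW)$ depends continuously on the weight $p$, so $\tilde\ell$ is continuous in $P$ too. By Dini's theorem $v_r$ converges uniformly on $\cQ_L$. Since $\ell_r-\tilde\ell$ is orthogonal to $\tilde\ell$,
\[
\|\ell_r-\tilde\ell\|_{L_2(P)}^2\le v_r(P)-\|\tilde\ell\|_{L_2(P)}^2\to0\quad\text{uniformly on }\cQ_L .
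\]
Choose $n_1<n_2<\cdots$ such that, for $n\ge n_r$ and $P\in\cQ_r$, the remainder in (\ref{linear}) for $\theta^*_{n,r}$ exceeds $1/r$ with probability at most $1/r$. Put $\tilde\theta_n=\theta^*_{n,r}$ for $n_r\le n<n_{r+1}$. This estimator is uniformly linear with influence function $\tilde\ell(\cdot;P,\cW)$.

In view of Lemma \ref{cost} this proves Theorem \ref{main1}(a) and the existence of $\tilde\theta_n$ in Theorem \ref{main2}. A member of $\cW_q$ with at least three vertices has a spanning tree with at most $q=\lfloor d/(2s)\rfloor$ edges. This tree is rough, and it is strictly rough if $d/(2s)$ is not an integer. So (L) holds, and Theorem \ref{lower} completes the proof of Theorem \ref{main2}.

For Theorem \ref{main1}(b), the path with vertices $a\setminus a'$, $a\cap a'$, $a'\setminus a$ is a rough tree. Hence (L) holds for $\cW=\cA\cup\{a\cup a'\}$. No generator contains $a\cup a'$, so infinitely many linearly independent functions of $x_{a\cup a'}$ are orthogonal to $H_0(\cA)$. As $z$ has finitely many components and $H(\cA)$ is closed, some polynomial $\psi(x_{a\cup a'})$ lies outside $H(\cA)$. For this $\psi$ we have $V(P,\cA)<\var_P\psi=V(P,\cW)$. The last claim follows from Theorem \ref{lower}(iii) with $w(x)=1-e^{-x^2}$ and from Baire's theorem.
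\end{proof}

For the coefficient $\beta$ in (\ref{model}) no initial estimator has to be given.

\begin{cor}\label{beta}
Suppose that no nontrivial linear combination of the components of $z$ lies in $H_0(\cA)$, so that $\beta$ is identifiable. Assume (L).
\begin{enumerate}
\item[(a)] If such a combination lies in $H_0(\cW)$, then $\beta$ has no uniformly linear estimator.
\item[(b)] If none does and (U) holds, then $\beta$ has a uniformly linear estimator with influence function $I^{-1}z^*$, where
\[
z^*=z-\Pi_P(z\,|\,H_0(\cW)),\qquad I=\int z^*z^{*T}dP .
\]
It attains the bounds of Theorem \ref{lower}(i) and (ii).
\end{enumerate}
\end{cor}

\begin{proof}
In (b), the map $u\mapsto\int uz$ on $\cU$ is onto. So there is a vector $\mathbf u$ of elements of $\cU$ with $\int\mathbf uz^T=\mathrm{Id}$, and $\int\mathbf u\log p=\beta$. Theorem \ref{constraints} gives an estimator of $\beta$ with influence function $\mathbf u/p$. The projection of this function on $H(\cW)$ is $I^{-1}z^*$, and the preceding proof applies.

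In (a), let $c^Tz\in H_0(\cW)$ with $c\ne0$, and suppose that $\hat\beta_n$ is uniformly linear. Use as directions the components of $z$ together with directions in $H_0(\cW)$. We can make $t^TGt$ arbitrarily small while the coefficients of $z$ in $t$ equal $c$. By (\ref{LAN}) the limiting total variation distance between $M_t$ and $M_0$ is then arbitrarily small. However, if $\lambda_n$ grows slowly, then $\sqrt n(\hat\beta_n-\beta(P_0))$ has limit laws $\cN(c,\Sigma)$ and $\cN(0,\Sigma)$ under these measures, with a fixed $\Sigma$. This is a contradiction.
\end{proof}

\begin{rem}
The estimator does not depend on $L$, but it does depend on the smoothness indices. This cannot be avoided. By Theorem \ref{main2}, an estimator that is uniformly linear at smoothness $s$ has covariance at least $V(P,\cW_q)$ even when $p$ is infinitely differentiable.
\end{rem}

\begin{rem}
The construction establishes attainability and is not meant for computation. The order $R$ may be large, and the number of constraints in (\ref{estimator}) grows at a rate that comes from a diagonal argument.
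\end{rem}

\section{Examples}\label{E}

In the first three examples the term $\beta^Tz$ is absent.

\begin{exam}\textbf{Undirected graphical models}

Consider all positive densities in $C^s$ on $[0,1]^m$ that are Markov with respect to a given graph on the coordinates. By the Hammersley--Clifford theorem \citep{Lauritzen96} this is the model (\ref{model}) with the maximal cliques as generators. The potentials inherit the smoothness of $\log p$ through the M\"obius formula. Let $\omega$ be the largest size of an intersection of two distinct maximal cliques. By Theorem \ref{main1}, the classical bound is uniformly attainable for all parameters with a uniformly linear estimator if and only if $s>\omega/4$. The graph need not be decomposable. If it has no triangles and no isolated vertices, as is the case for a lattice, then the model is pairwise and Theorem \ref{main2} gives the exact bound for every $s$.
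\end{exam}

\begin{exam}\textbf{Interactions of bounded order}

Let the generators be all sets of $r<m$ coordinates, with common smoothness $s$, as in \citet{Stone94}. Condition (\ref{threshold}) becomes $s>(r-1)/4$, whatever the value of $m$. For $r=2$ the exact bound at smoothness $s$ is the classical bound of the model with all interactions up to order $1+\max\{1,\lfloor1/(2s)\rfloor\}$.
\end{exam}

\begin{exam}\textbf{The four-cycle}

Let four real variables be Markov with respect to a cycle. We estimate the mean of $\psi(x)=\prod_{v=1}^4(1+g(x_v))$, where $\int g=0$ and $\int g^2=c$. At the uniform distribution, the ANOVA component of $\psi$ on a set $U$ has squared norm $c^{|U|}$. The exact bound there is
\[
\begin{cases}
4c+4c^2, & s>1/4,\\
4c+6c^2+4c^3, & 1/6<s\le1/4,\\
4c+6c^2+4c^3+c^4, & s\le1/6 .
\end{cases}
\]
The first value is the classical bound. The last is the asymptotic variance of the sample mean.
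\end{exam}

\begin{exam}\textbf{A parametric interaction}

Take the pairwise model on the complete graph with $m\ge3$ real variables, and add the term $\beta x_1\cdots x_m$. By Corollary \ref{beta}, $\beta$ has a uniformly linear estimator if and only if $s>1/(2(m-1))$. In that case the efficient score is the residual of $x_1\cdots x_m$ after projection on the sums of functions of $q+1$ variables. For $m\ge4$ and $1/(2(m-1))<s\le1/4$ the rate $\sqrt n$ is therefore available, but the score has to be orthogonal to interactions that the model excludes.
\end{exam}

\section{Conclusion}\label{C}

For the log-linear model (\ref{model}), with known smoothness indices, projection on the tangent space can be carried out by uniformly linear estimators precisely when
\[
s_a+s_{a'}>\tfrac12|a\cap a'|\quad\text{for all distinct generators } a,a'.
\]
In a pairwise model with common vertex dimension $d$ and common smoothness $s$, the best attainable influence function is
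\[
\Pi_P\big(\ell(\cdot;P)\,|\,H(\cW_q)\big),\qquad q=\max\{1,\lfloor d/(2s)\rfloor\},
\]
on every graph and for every $s>0$. For other models that violate (\ref{threshold}), conditions (L) and (U) give lower and upper bounds. We have not shown that these meet, and the exact bound for such models remains open.

\appendix

\section{Local Asymptotic Normality of the Mixtures}\label{A}

We prove Lemma \ref{mixtures}. All bounds are uniform for $t$ in bounded sets.

{\em Moments.} For one key, a monomial $\prod_{e\ni v}\omega_{v,c,e}^{k_e}$ has mean one if all exponents $k_e$ are equal, and mean zero otherwise. Consider the product of the $\delta_{j,e}$ over a nonempty set of edges, and write each real part as half the sum of two conjugates. If the set is not the whole tree, then some vertex meets both an edge inside it and an edge outside it. In that case the mean is zero. For the whole tree, a term survives only if all edges choose the same conjugate and, at each interior vertex, the same cell $c$. The mean is then
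\[
2\cos\Big(\sum_e\vartheta_e\Big)\prod_e\alpha_eg_e=t_jg_j/\sqrt n .
\]
Consequently
\begin{equation}\label{rhobar}
\bar\rho_t=E\rho_t=\prod_{j\text{ ordinary}}\exp(t_jg_j/\sqrt n)\prod_{j\text{ hidden}}(1+t_jg_j/\sqrt n).
\end{equation}

A key affects $\rho_t$ only on a slab of $P_0$-measure at most $C/(\lambda n)$. At most $C\lambda n$ slabs meet the cube, and each point lies in a bounded number of them. The inequality of \citet{ES81} gives
\[
\var\int f\rho_t\,dP_0\le C\sum_{\text{slabs}}\Big(\int_{\text{slab}}|f|\,dP_0\Big)^2\le\frac{C\|f\|_2^2}{\lambda n}.
\]
Together with (\ref{rhobar}) this proves (\ref{shift}).

{\em Dependence on $t$.} Let $e$ and $e'$ meet at $v$. Multiplying all $\omega_{v,c,e}$ by a unit complex number and all $\omega_{v,c,e'}$ by its inverse preserves the law of the keys. Hence the joint law of $(\delta_{j,e})_e$ depends on the phases only through their sum. We may put the whole phase on any edge.

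Write $\kappa_i=(A_i-\varepsilon)/(1-\varepsilon)$. For a set $D$ of observations put
\[
\mu_t(D)=E\prod_{i\in D}\big(1+\kappa_i(\rho_t(X_i)-1)\big),\qquad
\bar\mu_t(D)=\prod_{i\in D}\big(1+\kappa_i(\bar\rho_t(X_i)-1)\big),
\]
where the expectation is over the keys. For large $n$ both lie between $2^{-|D|}$ and $2^{|D|}$. We omit $D$ when it contains all observations. Then $\mu_t$ is the density of $M_t$ with respect to $(P_0\otimes\mathrm{Bernoulli}(\varepsilon))^{n'}$. We claim that
\begin{equation}\label{gradient}
|\nabla_t\mu_t(D)|+|\nabla_t\bar\mu_t(D)|\le C^{|D|}/\sqrt n .
\end{equation}
This is clear for $\bar\mu_t$ and for ordinary directions. For a hidden direction $j$, expand the product in $\mu_t(D)$ into at most $C^{|D|}$ monomials in the variables (\ref{delta}). If a monomial misses an edge of the $j$th tree, then we put the phase on that edge and see that its mean does not depend on $t_j$. Every other monomial contains the factor $\prod_e\alpha_e=\lambda/\sqrt n$, and the derivative of the phase with respect to $t_j$ is $O(1/\lambda)$. This proves (\ref{gradient}).

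{\em Clusters.} Join two observations if their $X_i$ lie in a common slab, and call the connected components clusters. Given one observation, another is joined to it with probability at most $C/(\lambda n)$. Let $D_i$ be the cluster of $i$. If $|D_i|\ge l$, then $D_i$ contains a tree on $l$ observations that includes $i$. Counting these trees gives
\begin{equation}\label{tail}
\Pr(|D_i|\ge l\mid X_i)\le\binom{n'}{l-1}l^{l-2}\Big(\frac C{\lambda n}\Big)^{l-1}\le(C'/\lambda)^{l-1}.
\end{equation}

Put $R_t=\nabla_t\log(\mu_t/\bar\mu_t)$. It has mean zero under $M_t$, because $\mu_t$ is the joint density and the factors of $\bar\mu_t$ are the marginal densities. Different clusters involve different keys. So $\mu_t$ factorizes over the clusters, and clusters of size one contribute nothing to $R_t$. Let $R_t^{(i)}$ be $R_t$ computed without observation $i$. By (\ref{gradient}),
\[
|R_t-R_t^{(i)}|\le C^{|D_i|}n^{-1/2}\,\mathbf 1\{|D_i|\ge2\}.
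\]
By (\ref{tail}), for large $n$ and whatever the laws of the indicators $A_1,\dots,A_{n'}$ given the respective $X_1,\dots,X_{n'}$,
\begin{equation}\label{deletion}
E\big(|R_t-R_t^{(i)}|^2\mid Y_i\big)\le C/(\lambda n).
\end{equation}

We bound the variance of each component of $R_t$ in two steps. Given the keys, the Efron--Stein inequality and (\ref{deletion}) bound it by $C/\lambda$. Next, changing one key changes the law of each $Y_i$ by at most $C/(\lambda n)$ in total variation. Change these $n'$ laws one at a time, and note that $R_t^{(i)}$ does not involve $Y_i$. By (\ref{deletion}) the conditional mean of $R_t$ changes by at most $C/(\lambda\sqrt n)$ in all. The Efron--Stein inequality over the $C\lambda n$ keys bounds the variance of this conditional mean by $C/\lambda$. Hence
\begin{equation}\label{score}
E_{M_t}|R_t|^2\le C/\lambda\to0 .
\end{equation}

{\em The likelihood ratio.} Put $Z_n=n^{-1/2}\sum_{i\le n'}\kappa_ig(X_i)$. Apply the central limit theorem given the keys, and use (\ref{shift}) for the conditional mean. This shows that $Z_n$ has limit law $\cN(Gt,G)$ under $M_t$. Taylor expansion of (\ref{rhobar}) and the law of large numbers give
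\begin{equation}\label{product}
\log\bar\mu_t=t^TZ_n-\tfrac12t^TGt+o_{M_0}(1),
\end{equation}
uniformly for bounded $t$. Fix $t$ and let $F_b$ be the event that $|\log\bar\mu_{yt}|\le b$ for all $y\in[0,1]$. Its limiting probability under $M_0$ tends to one as $b\to\infty$. We have $\bar\mu_0=1$ and
\[
\frac{\mu_t}{\bar\mu_t}-\mu_0=\int_0^1t^TR_{yt}\,\frac{\mu_{yt}}{\bar\mu_{yt}}\,dy .
\]
Integrating over $F_b$ and using (\ref{score}), we find
\[
E_{M_0}\Big(\mathbf 1_{F_b}\Big|\frac{\mu_t}{\mu_0\bar\mu_t}-1\Big|\Big)\le e^b|t|\sup_{0\le y\le1}E_{M_{yt}}|R_{yt}|\to0 .
\]
So $\mu_t/\mu_0=\bar\mu_t(1+o_{M_0}(1))$, and (\ref{LAN}) follows from (\ref{product}).

\section{The Cost of an Irreducible List}\label{B}

We prove Lemma \ref{cost}.

{\em Arbitrary generators.} By (\ref{threshold}) there is a $\sigma>1/2$ with $s_a+s_{a'}\ge\sigma|a\cap a'|$ for all distinct generators. Take an irreducible list whose support lies in no generator, and partition its entries according to their generator. There are at least two classes. By irreducibility some $l\ge2$ of them have overlap larger than $l-1$. Let $a_1,\dots,a_l$ be their generators and $y_1,\dots,y_l$ their largest weights. A sum of nonnegative numbers minus its largest term is at most the sum of the pairwise minima. Therefore
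\begin{align*}
l-1&<\sum_{i<j}|a_i\cap a_j|\min(y_i,y_j)\\
&\le\frac1\sigma\sum_{i<j}(s_{a_i}y_i+s_{a_j}y_j)=\frac{l-1}\sigma\sum_{i=1}^ls_{a_i}y_i .
\end{align*}
So the cost exceeds $\sigma$.

{\em Pairwise models.} Multiply all weights by $d$. Overlaps may then be computed with one coordinate for each vertex, and the cost is $s/d$ times the total weight. For a set $D$ of entries let $V(D)$ be the set of vertices of its edges. Call $D$ {\em heavy} if its edges form a connected graph and its total weight is at least $|V(D)|-1$.

We show that an irreducible list is heavy. This suffices. Indeed, if its support lies in no member of $\cW_q$, then the support has at least $q+2$ vertices, and the cost is at least $s(q+1)/d>1/2$.

Start from the partition into single entries. As long as there are at least two classes, irreducibility provides $l\ge2$ classes $D_1,\dots,D_l$ with overlap larger than $l-1$. Choose $l$ minimal and merge these classes. By induction it suffices to prove that their union $D$ is heavy if each $D_i$ is heavy or a single entry.

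Form the bipartite graph that joins $i$ to $v$ when $v\in V(D_i)$. It is connected, because overlaps add over its components and $l$ is minimal. Its cycle rank is
\begin{equation}\label{rank}
c=\sum_{i=1}^l\big(|V(D_i)|-1\big)-\big(|V(D)|-1\big)=\sum_{v\in V(D)}(\deg v-1)-(l-1),
\end{equation}
where degrees refer to the bipartite graph.

For $v\in V(D_i)$ put $\zeta_{iv}=\max\{0,1-y_v(D_i)\}$. If all entries of the vectors $y(D_i)$ are truncated at one, then their overlap is still at least $l-1$. For truncation changes the overlap only if two classes exceed one at the same vertex, and in that case $l=2$ by minimality and this vertex alone contributes one. In view of (\ref{rank}) this says that
\begin{equation}\label{deficit}
\sum_{v\in V(D)}\Big(\sum_i\zeta_{iv}-\min_i\zeta_{iv}\Big)\le c,
\end{equation}
where $i$ runs through the neighbors of $v$.

We claim that there are vertices $v(i)\in V(D_i)$ with
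\begin{equation}\label{choice}
\sum_{i=1}^l\zeta_{i,v(i)}\le c .
\end{equation}
If $c=0$, then (\ref{deficit}) forces $\zeta_{iv}=0$ at every vertex $v$ of degree at least two, and each class has such a vertex. If $c\ge1$, take a connected spanning subgraph of the bipartite graph with exactly one cycle. Orient this cycle cyclically and all other edges towards it. Every node then has exactly one outgoing edge. Let $v(i)$ be the vertex to which $i$ points. At each $v$ the outgoing edge is not among the chosen ones, so
\[
\sum_{i:\,v(i)=v}\zeta_{iv}\le\sum_i\zeta_{iv}-\min_i\zeta_{iv}.
\]
Now (\ref{choice}) follows from (\ref{deficit}).

Each $D_i$, whether heavy or a single entry, has total weight at least $|V(D_i)|-1-\zeta_{i,v(i)}$. By (\ref{choice}) and (\ref{rank}) the total weight of $D$ is at least $|V(D)|-1$. Its edges form a connected graph, since this holds for each $D_i$ and the bipartite graph is connected. So $D$ is heavy.

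\end{document}
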